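# Can Convergence of Noisy Cooperative Control with Positive Definite Gains Be Proved Without Martingales?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the distributed linear quadratic regulator (LQR) of Ma, Spurgeon, Li and Chen (2026a) for agents on a tree with state-dependent communication noise. A short proof is given of their convergence theorem: with square-summable weights and the positive definite gains presupposed there, the tracking error converges almost surely and in mean square. One change of variables gives the error a path of finite expected length, and both conclusions follow without martingale theory or a case distinction. An example shows that the premise on the gains cannot simply be omitted. Their privacy theorem is also examined, for summable weights and a prediction horizon of at least two. It fails for every $\delta<1$ when the whole record of states or received messages is observed. It holds, uniformly in time, when only one state vector is released and the channel and receiver noises are independent.

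*Keywords:* distributed cooperative control, communication noise, almost sure convergence, differential privacy.

## 1. Introduction

Agents that coordinate over wireless links must act on corrupted copies of their neighbours' states. Decreasing gains are a standard remedy, including when the noise grows with the state (Kar and Moura, 2007; Li and Wang, 2018). Ma et al. (2026a) obtain such gains from a finite-horizon LQR problem with a time-varying weight $c(t)$. Their Theorem 1 asserts almost sure and mean-square convergence of the tracking error for every positive $c\in\ell_2$. Their Theorem 2 asserts that, under further summability conditions, the noise keeps the reference signals differentially private over an infinite horizon.

The existing convergence arguments rest on martingale limit theorems. Ma et al. (2026a) expand the error by variation of constants, bound the transition matrices and second moments, and apply martingale convergence to the noise term $M(t)$. That step has a gap, since the conditional mean of $M(t+1)$ is $M(t)$ multiplied by a closed-loop matrix. The sequel (Ma et al., 2026b) takes diagonal weighting matrices and treats $c\in\ell_1$ in a separate theorem, where an infinite matrix product restores the martingale property.

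The classical alternative is the almost-supermartingale method of Gladyshev (1965) and Robbins and Siegmund (1971). It gives almost sure convergence of the norm of the error. The cases $\sum c(t)<\infty$ and $\sum c(t)=\infty$ are then handled separately, and mean-square convergence needs its own argument. Karandikar et al. (2025) use a generalised law of large numbers instead, which they verify by martingale convergence. This raises the question of whether any such theorem is needed.

In this work, the convergence theorem is derived from one second-moment inequality and the map
$$F(y)=\frac{\|y\|^2}{1+\|y\|}\,y .$$
The increments of $F$ along the error sequence are absolutely summable in expectation, so monotone and dominated convergence finish the proof. The idea is adapted from a deterministic device associated with Barbălat's lemma: if $f\in L^2$ and $f'$ is bounded, then $(f^3)'$ is integrable (Tao, 1997; see also Farkas and Wegner, 2016). The map $F$ is cubic near the origin for the same reason. It is quadratic at infinity so that second moments suffice and mean-square convergence follows too.

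The privacy theorem cannot be reproved in its intended form, because that form is false. Section 3.3 shows this and proves a version for a single released state.

**Notation:** $\|\cdot\|$ is the Euclidean or induced norm, and $A\succ0$ means that $A$ is symmetric and positive definite. The summable and square-summable sequences form $\ell_1$ and $\ell_2$. The letter $C$ denotes a finite deterministic constant, independent of time, whose value may change between occurrences.

## 2. Preliminaries and Problem Statement

### 2.1 Multi-agent Systems

There are $N\ge2$ agents with deterministic initial states and dynamics
$$x_i(t+1)=x_i(t)+u_i(t),\qquad x_i(t)\in\mathbb R^n. \tag{1}$$

**Assumption 1.** The undirected communication graph is a tree.

Agent $i$ has neighbour set $\mathcal N_i$ and degree $\nu_i$. The desired offsets satisfy $d_{ij}=-d_{ji}$. Orient the edges, and let the row of the incidence matrix $B$ for edge $(i,j)$ have $+1$ at $i$ and $-1$ at $j$. With $\mathcal B=B\otimes I_n$, the tracking error
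$$\xi(t)=\mathcal Bx(t)-d$$
stacks the vectors $x_i(t)-x_j(t)-d_{ij}$.

The matrix $\mathcal B^\top$ is injective. Indeed, $\mathcal B^\top y=0$ forces $y$ to vanish on the edge at a leaf, and one can delete that leaf and repeat.

### 2.2 Communication Noise Model

Let $\mathcal F_t$ be generated by the noise before time $t$. The channel assumption of Ma et al. (2026a) enters their analysis through the following model.

**Assumption 2.** Agent $i$ receives $\hat x_{ij}(t)=x_j(t)+\eta_{ij}(t)$ from each $j\in\mathcal N_i$. Conditionally on $\mathcal F_t$,
$$\eta_{ij}(t)\sim\mathcal N\big(0,(\sigma_{ij}\|x_i(t)-x_j(t)\|^2+r_i)I\big),\qquad \sigma_{ij},r_i>0 .$$

Noises on different links may be correlated in any way. The convergence proof uses only the consequences
$$\mathbb E[\eta_{ij}(t)\mid\mathcal F_t]=0,\qquad \mathbb E[\|\eta_{ij}(t)\|^2\mid\mathcal F_t]\le C(1+\|\xi(t)\|^2). \tag{2}$$

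### 2.3 Differential Privacy

The private database is $D=\{d_{ij}\}$. All other parameters, including $x(0)$, are fixed. Given $\theta>0$, two databases are adjacent if they differ on only one edge, by at most $\theta$ in the 1-norm.

**Definition 1** (Dwork and Roth, 2014). An output $Y$ is $(\epsilon,\delta)$-differentially private if
$$\mathbb P_D(Y\in S)\le e^\epsilon\,\mathbb P_{D'}(Y\in S)+\delta$$
for all adjacent $D,D'$ and all measurable $S$.

Every output has this property when $\delta\ge1$, so only $\delta<1$ is of interest.

### 2.4 Problem Statement

**Problem 1.** For the controller of Section 3.1:

1. prove by elementary means that $\xi(t)$ converges almost surely and in mean square;
2. decide whether the privacy parameters can remain bounded as time grows.

The following calculus fact takes the place of the martingale convergence theorem.

**Lemma 1.** Let $g(s)=s^2/(1+s)$ and $F(y)=g(\|y\|)y$ on a Euclidean space. Then $F$ is a homeomorphism of that space, $\|y\|^2\le1+2\|F(y)\|$, and
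$$\|F(y+h)-F(y)\|\le3g(\|y\|)\|h\|+3\|h\|^2. \tag{3}$$

**Proof.** The map $F$ preserves directions and sends radius $s$ to $s^3/(1+s)$. This function increases continuously and strictly from $0$ to $\infty$, and is at least $s^2/2$ for $s\ge1$. The first two claims follow.

Since $0\le sg'(s)\le2g(s)$, the Jacobian of $F$ at radius $s$ has norm at most $g(s)+sg'(s)\le3g(s)$. Since $0\le g'\le1$, this is at most $3g(\|y\|)+3\|h\|$ on the segment from $y$ to $y+h$. This gives (3). ∎

## 3. Main Results

The controller is recalled first. Its convergence and privacy are then analysed in turn.

### 3.1 Cooperative Control Algorithm

Fix matrices $Q_i,R_i\succ0$, weights $c(t)>0$ and a horizon $T$. At time $t$, agent $i$ minimises
$$\sum_{k=0}^{T-1}\Big(\|u_i(t+k)\|_{R_i}^2+c(t)\sum_{j\in\mathcal N_i}\|x_i(t+k)-\hat x_{ij}(t)-d_{ij}\|_{Q_i}^2\Big)$$
subject to (1), where $\|y\|_A^2=y^\top Ay$, and applies the first input. This is Algorithm 1 of Ma et al. (2026a). For $T=1$ the input is zero and nothing moves, so $T\ge2$ is assumed throughout.

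Completing the square gives a standard LQR problem with state weight $c(t)\nu_iQ_i$. Its $k$-stage cost matrices satisfy
$$P_0=0,\qquad P_{k+1}=c(t)\nu_iQ_i+P_k-P_k(R_i+P_k)^{-1}P_k,$$
and are positive definite for $k\ge1$. The applied input is
$$u_i(t)=c(t)K_{i,t}\sum_{j\in\mathcal N_i}\big(\hat x_{ij}(t)+d_{ij}-x_i(t)\big),\qquad K_{i,t}=\frac{(R_i+P_{T-1})^{-1}P_{T-1}}{c(t)\nu_i}. \tag{4}$$
In particular, $K_{i,t}$ is deterministic and invertible. Induction gives $P_k=kc(t)\nu_iQ_i+O(c(t)^2)$, so
$$K_{i,t}\to(T-1)R_i^{-1}Q_i\qquad\text{when }c(t)\to0. \tag{5}$$

**Assumption 3.** $K_{i,t}\succ0$ for all $i$ and $t$.

Ma et al. (2026a) state this as a property of the gain just before their Theorem 1, and their proof uses it. It holds whenever $Q_i$ and $R_i$ commute, by simultaneous diagonalisation. It is displayed here because it is not automatic, and the theorem can fail without it (Section 3.4).

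### 3.2 Convergence Analysis

Let $K_t=\mathrm{diag}\{K_{1,t},\dots,K_{N,t}\}$, and let $w(t)$ stack the vectors $w_i(t)=\sum_{j\in\mathcal N_i}\eta_{ij}(t)$. By (1) and (4),
$$h(t):=\xi(t+1)-\xi(t)=c(t)\,\mathcal BK_t\big(w(t)-\mathcal B^\top\xi(t)\big). \tag{6}$$

**Theorem 1.** Let Assumptions 1–3 hold and let $c\in\ell_2$. Then $\xi(t)$ converges almost surely and in mean square to a finite random vector $\xi^*$. Moreover, $\mathbb E\sup_t\|\xi(t)\|^2<\infty$, and $\xi^*=0$ almost surely if $c\notin\ell_1$.

**Proof.** By (5), the matrices $K_t\succ0$ have an invertible limit, so they are bounded and uniformly positive definite. As $\mathcal B^\top$ is injective, (2) and (6) give constants $\mu,L>0$ such that
$$\begin{aligned}
\mathbb E[\xi(t)^\top h(t)\mid\mathcal F_t]&\le-\mu c(t)\|\xi(t)\|^2,\\
\mathbb E[\|h(t)\|^2\mid\mathcal F_t]&\le L^2c(t)^2(1+\|\xi(t)\|^2).
\end{aligned} \tag{7}$$
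Put $V_t=1+\mathbb E\|\xi(t)\|^2$. Expanding $\|\xi(t)+h(t)\|^2$ yields
$$V_{t+1}+2\mu c(t)\,\mathbb E\|\xi(t)\|^2\le(1+L^2c(t)^2)V_t. \tag{8}$$
Hence $V_t\le V_0\exp(L^2\sum_sc(s)^2)$, and summing (8) over $t$ gives
$$\sup_tV_t<\infty,\qquad\sum_tc(t)\,\mathbb E\|\xi(t)\|^2<\infty. \tag{9}$$

By (7) and the Cauchy–Schwarz inequality, $\mathbb E[\|h(t)\|\mid\mathcal F_t]\le Lc(t)(1+\|\xi(t)\|)$. Since $g(s)(1+s)=s^2$, inequality (3) gives
$$\mathbb E\|F(\xi(t+1))-F(\xi(t))\|\le3Lc(t)\,\mathbb E\|\xi(t)\|^2+3L^2c(t)^2V_t .$$
The right side is summable by (9). Therefore
$$U=\|F(\xi(0))\|+\sum_{t\ge0}\|F(\xi(t+1))-F(\xi(t))\|$$
has finite expectation and is almost surely finite. Thus $F(\xi(t))$ converges almost surely, and so does $\xi(t)$, because $F^{-1}$ is continuous.

Lemma 1 also gives $\sup_t\|\xi(t)\|^2\le1+2U$, so dominated convergence yields convergence in mean square. Finally, $\mathbb E\|\xi(t)\|^2\to\mathbb E\|\xi^*\|^2$, and (9) forces this limit to vanish when $\sum_tc(t)=\infty$. ∎

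**Remark 1.** If $c\in\ell_1$, Assumption 3 is unnecessary. The gains are still bounded by (5), so (7) holds with some real $\mu$. Then (8) gives $V_{t+1}\le(1+2|\mu|c(t)+L^2c(t)^2)V_t$. Hence $V_t$ is bounded, (9) follows, and the rest of the proof is unchanged.

### 3.3 Privacy Analysis

Theorem 2 of Ma et al. (2026a) assumes
$$c\in\ell_2,\qquad\delta_t\in\ell_1,\qquad c(t)\mathcal Q^{-1}(\delta_t)\in\ell_1, \tag{10}$$
where $\mathcal Q$ is the standard Gaussian tail function. Its proof composes the outputs $x(t+1)$ over all $t$ and arrives at a finite $\epsilon$ with $\delta=\sum_t\delta_t$. Since $\mathcal Q^{-1}(\delta_t)\to\infty$, condition (10) implies $c\in\ell_1$. The next result therefore rules out that conclusion whenever $\sum_t\delta_t<1$.

**Theorem 2.** Let Assumptions 1 and 2 hold, with $T\ge2$ and $c\in\ell_1$. Let $Y_H$ be the record, up to time $H$, of either all states or all received messages. For any $\epsilon<\infty$ and $\delta<1$, the output $Y_H$ fails to be $(\epsilon,\delta)$-differentially private for all sufficiently large $H$.

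**Proof.** Take adjacent $D\ne D'$ that differ on edge $(i,j)$. Then $b_i=\sum_{k\in\mathcal N_i}d_{ik}$ differs from its counterpart $b_i'$. Each record will be shown to supply repeated unbiased measurements $Z(t)$ of $b_i$.

From the states one computes, by (4),
$$Z(t)=(c(t)K_{i,t})^{-1}\big(x_i(t+1)-x_i(t)\big)+\sum_{k\in\mathcal N_i}\big(x_i(t)-x_k(t)\big)=b_i+w_i(t).$$

For the messages, put $A_t=I-c(t)\nu_iK_{i,t}=(R_i+P_{T-1})^{-1}R_i$, so that
$$x_i(t+1)=A_tx_i(t)+\nu_i^{-1}(I-A_t)\Big(b_i+\sum_{k\in\mathcal N_i}\hat x_{ik}(t)\Big).$$
Let $a(t)$ solve this recursion with $b_i$ omitted and $a(0)=x_i(0)$. It is computable from the messages, and
$$x_i(t)=a(t)+G_tb_i,\qquad G_t=\nu_i^{-1}(I-A_{t-1}\cdots A_0).$$
Each $A_t$ is a strict contraction for $\|\cdot\|_{R_i}$, because
$$R_i^{1/2}A_tR_i^{-1/2}=\big(I+R_i^{-1/2}P_{T-1}R_i^{-1/2}\big)^{-1}.$$
For $t\ge1$, the product $A_{t-1}\cdots A_0$ thus contracts at least as much as $A_0$, so $G_t^{-1}$ exists and is uniformly bounded. From the messages one computes
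$$Z(t)=G_t^{-1}\big(\hat x_{ji}(t)-a(t)\big)=b_i+G_t^{-1}\eta_{ji}(t).$$

In both cases the errors $Z(t)-b_i$ are orthogonal and have bounded second moments, by (2) and Remark 1. The average of $Z(1),\dots,Z(H-1)$ therefore tends in mean square to $b_i$ under $D$, and to $b_i'$ under $D'$. The event that it is closer to $b_i$ than to $b_i'$ has probability tending to $1$ under $D$ and to $0$ under $D'$. This violates Definition 1 for large $H$. ∎

**Remark 2.** The argument of Ma et al. (2026a) compares a sensitivity of order $c(t)$ with the unscaled channel noise. The noise in $x_i(t+1)$ is, however, $c(t)K_{i,t}w_i(t)$, so the factor $c(t)$ cancels. The sequel (Ma et al., 2026b) protects a different database and is not addressed by Theorem 2.

A bound uniform in time does hold for each output on its own. The benefit of hiding intermediate iterates, and the idea of absorbing a shift into earlier Gaussian noise, come from privacy amplification by iteration (Feldman et al., 2018; Altschuler and Talwar, 2022).

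**Theorem 3.** Let Assumption 1 hold, with $T\ge2$ and $c\in\ell_1$. Suppose that
$$\eta_{ij}(t)=\sqrt{\sigma_{ij}}\,\|x_i(t)-x_j(t)\|\,\zeta_{ij}(t)+\sqrt{r_i}\,\zeta_i(t),$$
where all the $\zeta$'s are independent standard Gaussian vectors. For every $\delta>0$ there is an $\epsilon<\infty$ such that, for every $t\ge1$, the single output $x(t)$ is $(\epsilon,\delta)$-differentially private.

**Proof.** Constants may depend on $\delta$ and the fixed parameters, but not on $t$ or the adjacent pair $D,D'$. Stack the $b_i$ into $b$, so that $\|b-b'\|\le2\theta$. One step has the form
$$x(s+1)=x(s)+f_s(x(s))+c(s)K_sb .$$
The random map $f_s$ is determined by $\zeta(s)$, does not involve $D$, and has Lipschitz constant at most $\lambda_s=Cc(s)(1+\|\zeta(s)\|)$. Since $\sum_s\mathbb E\lambda_s<\infty$, there is an $m\ge1$ such that $\sum_{s\ge m}\lambda_s\le1/2$ with probability at least $1-\delta/2$. Condition on such a realisation of $(\zeta(s))_{s\ge m}$.

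Let $k=\min(m,t)$, and let $\Phi,\Phi'$ be the maps taking $x(k)$ to $x(t)$ under $D,D'$. Each step in them is a bijection by the contraction principle, and both it and its inverse are $(1-\lambda_s)^{-1}$-Lipschitz. As $\prod_{s\ge m}(1-\lambda_s)\ge1/2$, compositions of consecutive steps and their inverses are 2-Lipschitz. Exchanging the steps one at a time gives
$$\sup_y\|\Phi(y)-\Phi'(y)\|\le4\theta\sum_sc(s)\|K_s\|\le C.$$
Hence $\Gamma=(\Phi')^{-1}\circ\Phi$ moves points by at most $C$, and $\Gamma^{-1}$ is 4-Lipschitz.

Let $p,p'$ be the densities of $(x(1),\dots,x(k))$ under $D,D'$. They are unaffected by the conditioning. For $y=(y_1,\dots,y_k)$, put $\tilde y=(y_1,\dots,y_{k-1},\Gamma(y_k))$.

Both $p(y)$ and $p'(\tilde y)$ are products of $k\le m$ Gaussian transition densities. Their factors for step $s$ have the same covariance, which is at least $c(s)^2(\min_ir_i)K_sK_s^\top\succ0$, and their centred arguments differ by at most $C$. Consequently
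$$\log\frac{p(y)}{p'(\tilde y)}\le C\sum_{s<k}(1+\|v_s(y)\|),$$
where $v_s(y)$ is the standardised argument of that factor of $p$. Under $D$ each $v_s$ is standard Gaussian. By Markov's inequality, the right side is at most a constant $\epsilon_0$ outside an event of probability at most $\delta/2$. Thus, for measurable $S$,
$$\begin{aligned}
\mathbb P_D\big(\Phi(x(k))\in S\big)&\le\frac\delta2+e^{\epsilon_0}\int\mathbf 1_S\big(\Phi'(\Gamma(y_k))\big)\,p'(\tilde y)\,dy\\
&\le\frac\delta2+4^{nN}e^{\epsilon_0}\,\mathbb P_{D'}\big(\Phi'(x(k))\in S\big),
\end{aligned}$$
because $\Gamma^{-1}$ enlarges volumes by at most $4^{nN}$. Averaging over the conditioning and adding the excluded probability $\delta/2$ proves the claim with $\epsilon=\epsilon_0+nN\log4$. ∎

### 3.4 Numerical Example

This example shows that Assumption 3 cannot be deleted from Theorem 1. Take $N=n=T=2$, $c=c(t)=1/(t+1)$ and
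$$R_1=\begin{bmatrix}1&0\\0&6\end{bmatrix},\quad Q_1=\begin{bmatrix}1&2\\2&5\end{bmatrix},\quad R_2=\begin{bmatrix}6&0\\0&1\end{bmatrix},\quad Q_2=\begin{bmatrix}5&2\\2&1\end{bmatrix}.$$
All four matrices are positive definite. By (4), $K_{i,t}=(R_i+cQ_i)^{-1}Q_i$, and
$$K_{1,t}+K_{2,t}=\frac1{c^2+11c+6}\begin{bmatrix}11+2c&14\\14&11+2c\end{bmatrix}.$$
For $v=(1,-1)^\top$, equation (6) gives
$$v^\top\mathbb E\xi(t+1)=\Big(1+\frac{c(3-2c)}{c^2+11c+6}\Big)\,v^\top\mathbb E\xi(t).$$
The factor is at least $1+c(t)/18$. If $v^\top\xi(0)\ne0$, then $\|\mathbb E\xi(t)\|\to\infty$, and mean-square convergence fails although $c\in\ell_2$.

## 4. Conclusion

For positive definite gains and all positive square-summable weights, the convergence theorem of Ma et al. (2026a) follows from a second-moment inequality and one change of variables. The same argument gives an integrable bound on the squared error along the whole trajectory, and a zero limit when the weights are not summable. For summable weights and $T\ge2$, the full record of states or received messages admits no horizon-independent privacy guarantee with $\delta<1$. A single released state admits one when the channel and receiver noises are independent.
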